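\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}

\title{Limit models of truncated-gradient algorithms for linear system identification: from pseudo-linear regression to backpropagation through time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2018, B. Vau and H. Bourl\`es compared the limit models of prediction error methods (PEM) and of pseudo-linear regression (PLR) for a plant outside the model set. PEM uses the exact gradient and PLR a truncated one, so one expects a longer truncation to give an intermediate limit. We show that in general it gives no stationary model other than zero.

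Consider a linear state-space output error predictor of order $n$, all of whose entries are adapted, and give nonincreasing weights to the backward steps of the gradient. If more than $n$ weights are nonzero and the weights are not geometric, then for almost every plant every stationary point has zero transfer function. For such plants, truncated backpropagation through time over any fixed number $k>n$ of steps, with the state carried over, almost surely does not converge to a stable nonzero predictor. For one output this classification is exact: $n$ steps give the stationarity condition of PLR, and geometric weights give that of PLR with a filtered regressor.

We also study the drift that replaces convergence in the mean differential equation. For almost every scalar plant, a real diagonal predictor trained on long blocks from near a nondegenerate optimum has parameters that grow like the square root of time, while its transfer function tends to a limit that we determine.
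\end{abstract}

\section{Introduction}

When the plant is not in the model set, an identification algorithm is judged by the model to which it converges. For prediction error methods (PEM) this model is governed by a variance, from which Wahlberg and Ljung \cite{WL} obtained the distribution of the bias over frequency. Pseudo-linear regression (PLR) omits from the gradient the dependence of the regressor on the parameters \cite{LS}. Its limit is defined by correlation equations, which in the output error case have a solution for any degree of undermodelling \cite{RMA}. Vau and Bourl\`es \cite{VB} asked what this omission does to the limit model. They proposed a weighted criterion, which they later noted to be only approximate outside the model set \cite{VB2}, and observed that filtering the regressor leads from PLR back to PEM. This raises a prior question: which approximations of the gradient have a limit model at all?

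The regressor of PLR is a state vector, and treating it as data amounts to cutting the chain rule after one time step. Cutting it after $k$ steps, in a general state-space model, is truncated backpropagation through time (TBPTT) \cite{WP}, the usual way to train recurrent models on long records. TBPTT can diverge when $k$ is short compared with the time scales of the problem \cite{TO}. For stable models the gradient error decreases geometrically with $k$, and convergence has been proved when $k$ is adapted so as to bound the relative error \cite{AFF} or, locally, when $k$ grows with time \cite{MO}. These results suggest that a large fixed $k$ merely displaces the limit a little.

We show that for almost every plant it removes the limit. Section 2 places PEM and the variants of TBPTT in one family of algorithms for fully parametrized linear predictors, indexed by a window of weights. Section 3 contains the main result, Theorem \ref{main}. For one output, nonzero stationary models exist for a non-negligible set of plants if and only if the window has at most $n$ terms or is geometric. The negative part holds for any number of inputs and outputs, and for any input spectrum bounded above and below. The cause is the freedom to change the state basis. The exact gradient has no component along these changes. A truncated gradient has one, and whether the whole update vanishes does not depend on the basis. Truncation therefore adds equations without adding unknowns. A plant in the model set satisfies all of them, so the effect appears only under undermodelling.

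Section 4 identifies the geometric windows with the contracted regressor filter of Friedlander \cite{Fr} and proves local convergence for them when the contraction factor is close to one. Section 5 describes the drift of the parameters under TBPTT, and Section 6 solves an example.

\section{Truncated gradients and their stationarity condition}

Let the plant be
\[
y(t)=g(q^{-1})u(t-1)+v(t),\qquad g(z)=\sum_{j\ge0}g_jz^j ,
\]
with $u(t)\in\R^m$ and $y(t)\in\R^p$. The signals $u,v$ are jointly stationary, centered, of finite variance and mutually uncorrelated. The spectral density of $u$ is bounded and uniformly positive definite. The plant $g$ belongs to the Hilbert space $\mathcal H$ of square-summable real $p\times m$ power series, with inner product
\[
\langle f_1,f_2\rangle=\mathbf E\big[(f_1(q^{-1})u(t))^T f_2(q^{-1})u(t)\big].
\]
The predictor is
\[
x(t+1)=Ax(t)+Bu(t),\qquad \widehat y(t)=Cx(t),\qquad \varepsilon=y-\widehat y ,
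\]
with $x(t)\in\R^n$. Its parameter $\theta=(A,B,C)$ ranges over the set $\Theta$ where $A$ has spectral radius less than one. Put
\[
X(z)=(I-zA)^{-1}B,\qquad h(z)=CX(z)=\sum_j h_jz^j,\qquad V(\theta)=\tfrac12\|g-h\|^2 .
\]
Up to a constant, $V$ is the PEM criterion.

A \emph{window} is a sequence $1=w_0\ge w_1\ge\dots\ge0$. Its \emph{length} $k\le\infty$ is its number of nonzero terms, and $W(z)=\sum_j w_jz^j$. It is \emph{geometric} if $w_j=\kappa^j$ with $0<\kappa\le1$. The associated regressor $\phi(t)$ is defined by
\begin{equation}\label{reg}
\phi(t)^T\delta\theta=\delta C\,x(t)+\sum_{j\ge0}w_jCA^j\big(\delta A\,x(t-1-j)+\delta B\,u(t-1-j)\big),
\end{equation}
and the parameter adaptation algorithm is
\begin{equation}\label{paa}
\theta(t+1)=\theta(t)+\mu_tF(t)\phi(t)\varepsilon(t).
\end{equation}
In \eqref{paa} the state is propagated with the current parameters, and \eqref{reg} is evaluated with the current parameters and the stored states.

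For $w_j\equiv1$, formula \eqref{reg} is the differential of $\widehat y(t)$, and we get PEM. TBPTT \cite{WP} collects $k_1$ consecutive errors and propagates them backwards through the last $k\ge k_1$ transitions. Averaged over a block, this gives $w_j=\min\{1,(k-j)/k_1\}$ for $j<k$. Table \ref{t1} lists the main cases.

\begin{table}[h]\centering
\begin{tabular}{|l|l|}\hline
ALGORITHM & WINDOW\\\hline
PEM (full backpropagation) & $w_j=1$\\
Discounted gradient & $w_j=\kappa^j$\\
Sliding TBPTT ($k_1=1$) & $w_j=1$ for $j<k$\\
Block TBPTT ($k_1=k$) & $w_j=1-j/k$ for $j<k$\\\hline
\end{tabular}
\caption{Windows of the usual algorithms}\label{t1}
\end{table}

In all these algorithms the state is carried from one block to the next. Schemes that reset it follow the exact gradient of another criterion, and are not considered here.

For fixed $\theta$, the signal \eqref{reg} is the response to $u(t-1)$ of
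\begin{equation}\label{D}
D_w(\theta)\delta\theta=\delta C\,X+CW(zA)(\delta B+z\,\delta A\,X).
\end{equation}
Hence the mean update $f_w(\theta)=\mathbf E[\phi(t)\varepsilon(t)]$ satisfies
\begin{equation}\label{f}
f_w(\theta)^T\delta\theta=\langle g-h,\,D_w(\theta)\delta\theta\rangle .
\end{equation}
Let $\cT_w(\theta)\subset\mathcal H$ be the range of $D_w(\theta)$. We call $\theta\in\Theta$ \emph{stationary} if $f_w(\theta)=0$, that is, if
\begin{equation}\label{stat}
g-h\perp\cT_w(\theta).
\end{equation}
The subscript $1$ refers to the window $w_j\equiv1$, so that $f_1=-\nabla V$. The points with $B=0$, $C=0$ are always stationary. The next lemma is a version of a classical fact \cite{Lj}.

\begin{lemma}\label{rec}
Let $k<\infty$, let $(u,y)$ be ergodic, and let $\mu_t>0$ be nonincreasing with $\sum\mu_t=\infty$. With probability one, if $\theta(t)\to\theta\in\Theta$ and $F(t)$ tends to a nonsingular matrix $F$, then $\theta$ is stationary.
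\end{lemma}

\begin{proof}
Work on the event where all sample covariances of $(u,y)$ converge to their expectations. Since $A(t)$ tends to a stable matrix, products of $j$ consecutive matrices $A(t)$ are $O(\varrho^j)$ for some $\varrho<1$. The asymptotic root mean square of $x(t)-\sum_{j<J}A^jBu(t-1-j)$ is therefore $O(\varrho^J)$. Letting $J\to\infty$, we get
\[
\sum_{t\le T}F(t)\phi(t)\varepsilon(t)=T\,(Ff_w(\theta)+o(1)).
\]
Summation by parts gives $\theta(T+1)=(Ff_w(\theta)+o(1))\sum_{t\le T}\mu_t$. As $\theta(T)$ is bounded, $f_w(\theta)=0$.
\end{proof}

The same proof applies to one update per block, provided that the sequence of data blocks is ergodic.

\section{Limit models of truncated-gradient algorithms}

We call a set of plants \emph{negligible} if it has both of the following properties:
\begin{itemize}
\item[(i)] it has probability zero for every random $g\in\mathcal H$ such that the entries of the $g_j$ are independent and have densities;
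\item[(ii)] for every $N>4n(m+p)$, the stable realizations of order $N$ of its elements form a Lebesgue null set.
\end{itemize}
``Almost every plant'' means every plant outside a negligible set. A countable union of negligible sets is negligible, and a nonempty open set is not.

\subsection{The space spanned by the regressor}

Let $\sigma f=(f-f(0))/z$ be the backward shift of power series, and let $\Pi_j$ be the space of real polynomials of degree less than $j$. We use the following real vector spaces:
\begin{itemize}
\item $\cX$, spanned by the rows of $X$, and $\cX^+=\R^{1\times m}\oplus z\cX$;
\item $\cO$, spanned by the columns of $C(I-zA)^{-1}$, which are the free responses;
\item $\cV$, spanned by the columns of $CW(zA)$.
\end{itemize}
Thus $\cV$ is obtained from $\cO$ by multiplying the $j$th coefficient of each series by $w_j$. A product of spaces denotes the span of the products of their elements. By \eqref{D},
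\begin{equation}\label{T}
\cT_w=\R^p\cX+\cV\cX^+ .
\end{equation}

\begin{lemma}\label{min}
If $\theta$ is stationary and $h\neq0$, then every minimal realization of $h$ is stationary among the predictors of its own order.
\end{lemma}

\begin{proof}
We have $\sigma^jh=CA^jX=C(I-zA)^{-1}A^jB$. So the rows of the $\sigma^jh$ lie in $\cX$ and their columns lie in $\cO$. For a minimal realization they span these spaces. Passing to a minimal realization thus replaces $\cX$, $\cO$, $\cV$, and hence $\cT_w$, by subspaces, and \eqref{stat} is preserved.
\end{proof}

\begin{lemma}\label{dim}
Let $\theta$ be minimal of order $n\ge1$, with controllability indices $\nu_1,\dots,\nu_m\ge0$. Then
\begin{equation}\label{rank}
\dim\cT_w=np+\sum_{\alpha=1}^m\dim\big(\cV+\sigma\cV+\dots+\sigma^{\nu_\alpha}\cV\big).
\end{equation}
In particular $\dim\cT_w\ge np+m\dim\cV$, with equality if and only if $\sigma\cV\subset\cV$.
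\end{lemma}

\begin{proof}
Since $(A,B)$ is controllable, there is a polynomial factorization $(sI-A)^{-1}B=\Psi(s)\widetilde\Delta(s)^{-1}$ with the following properties \cite[Ch.~6]{Ka}: $\widetilde\Delta$ is column reduced, its column degrees $\nu_\alpha$ sum to $n$, and column $\alpha$ of $\Psi$ has degree less than $\nu_\alpha$. Put $\Delta(z)=\widetilde\Delta(1/z)\,\mathrm{diag}(z^{\nu_\alpha})$. Then $\Delta(0)$ is invertible, column $\alpha$ of $\Delta$ has degree at most $\nu_\alpha$, and column $\alpha$ of $X\Delta$ is a polynomial of degree less than $\nu_\alpha$. Because $\dim\cX=n$ and $\dim\cX^+=n+m$, comparing dimensions gives
\[
\cX\Delta=\Pi_{\nu_1}\times\dots\times\Pi_{\nu_m},\qquad
\cX^+\Delta=\Pi_{\nu_1+1}\times\dots\times\Pi_{\nu_m+1}.
\]
By \eqref{T}, $\cT_w\Delta$ consists of all matrices whose column $\alpha$ lies in $\Pi_{\nu_\alpha}^p+\Pi_{\nu_\alpha+1}\cV$ for each $\alpha$. For $0\le i\le\nu$ and any series $f$, the difference $z^{\nu-i}f-z^\nu\sigma^if$ is a polynomial of degree less than $\nu$. Therefore
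\[
\Pi_\nu^p+\Pi_{\nu+1}\cV=\Pi_\nu^p\oplus z^\nu\big(\cV+\sigma\cV+\dots+\sigma^\nu\cV\big).
\]
Summing over the columns gives \eqref{rank}. The last assertion follows because some $\nu_\alpha$ is positive.
\end{proof}

By observability, $\dim\cV=n$ as soon as $k\ge n$. Transfer functions of order $n$ depend on $n(m+p)$ parameters. So \eqref{stat} then has more equations than unknowns, unless the windowed free responses form a shift-invariant space. This rarely happens.

\begin{lemma}\label{inv}
Suppose that $k>n\ge1$ and that $w$ is not geometric. Then the minimal realizations of order $n$ with $\sigma\cV\subset\cV$ form a Lebesgue null set.
\end{lemma}

\begin{proof}
At such a realization, the matrix with block rows $[\,w_jCA^j\ \ w_{j+1}CA^{j+1}\,]$, $j\ge0$, has rank $n$. Its minors of size $n+1$ are polynomials in $(A,C)$. It therefore suffices to find one observable pair for which $\cV$ is not invariant.

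Take $A=\mathrm{diag}(\lambda_i)$ with distinct $\lambda_i\in(0,1)$, and let $C$ have one row of ones and all other rows zero. Then $\cV$ can be identified with the span of the $n$ series $W(\lambda_iz)$.

If $k<\infty$, then $W(\lambda_1z)$ is a polynomial of degree $k-1$. Its shifts span a space of dimension $k>n$, so $\cV$ is not invariant.

Let $k=\infty$, and suppose that $\cV$ is invariant for every choice of the $\lambda_i$. The characteristic polynomial of $\sigma$ on $\cV$ has degree $n$ and annihilates every $W(\lambda_iz)$. Hence $W$ has a minimal polynomial $\pi$ with respect to $\sigma$. Let $\pi$ have $r_0$ zero roots and $r_1$ nonzero roots, counted with multiplicity. Since $W$ is not a polynomial, $r_1\ge1$. The minimal polynomial of $W(\lambda_iz)$ has the roots of $\pi$ multiplied by $\lambda_i$. Choose the $\lambda_i$ so that no two of these polynomials share a nonzero root. Their least common multiple has degree $r_0+nr_1$, which must be at most $n$. Thus $r_0=0$ and $r_1=1$, which means that $w$ is geometric, a contradiction.
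\end{proof}

The next lemma turns an excess of equations into nonexistence. Its last step uses a counting idea of Sontag \cite{So}.

\begin{lemma}\label{count}
Let $\Sigma\subset\R^d$ be open, with $d\le n(m+p)$, and let $h,\tau_1,\dots,\tau_M:\Sigma\to\mathcal H$ be smooth. Suppose that the span of the $\tau_i(\xi)$ has dimension at least $d$ for every $\xi$, and greater than $d$ for almost every $\xi$. Then, for almost every plant $g$, the equations $\langle g-h(\xi),\tau_i(\xi)\rangle=0$, $1\le i\le M$, have no solution $\xi\in\Sigma$.
\end{lemma}

\begin{proof}
The set $\Sigma_0$ where the dimension equals $d$ is relatively closed and null. Cover $\Sigma$ by countably many compact sets $\mathcal K$, near each of which $\ell$ fixed vectors, say $\tau_1,\dots,\tau_\ell$, are independent, and such that either $\ell=d+1$, or $\ell=d$ and $\mathcal K\subset\Sigma_0$. It suffices to treat one $\mathcal K$ and these $\ell$ equations. The set of plants for which they have a solution in $\mathcal K$ is closed.

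\emph{A finite-dimensional statement.} Fix $g^0,e_1,\dots,e_r\in\mathcal H$, and suppose that the matrix $(\langle e_\alpha,\tau_i(\xi)\rangle)$ has rank $\ell$ for all $\xi\in\mathcal K$. We claim that, for almost every $a\in\R^r$, the plant $g^0+\sum a_\alpha e_\alpha$ gives no solution in $\mathcal K$. Indeed, locally in $\xi$ the equations express $\ell$ of the $a_\alpha$ as smooth functions of $\xi$ and of the other $r-\ell$. So the exceptional $a$ lie in finitely many smooth images of subsets of $\mathcal K\times\R^{r-\ell}$. If $\ell=d+1$, this set lies in $\R^{r-1}$. If $\ell=d$, it is a null subset of $\R^r$. In both cases the images are null.

\emph{Property} (i). Let $e_1,e_2,\dots$ be the series with one entry of one coefficient equal to one and all others zero. Their span is dense. By compactness, the rank condition holds on $\mathcal K$ for large $r$. Condition on the remaining entries of $g$ and apply the claim.

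\emph{Property} (ii). Almost every realization of order $N$ has simple eigenvalues. Its transfer function is a sum of $r\ge N/2>2d$ modes. Each mode is $e(\zeta)=cb/(1-\lambda z)$ with $\zeta=(\lambda,b,c)$ real, or the coefficientwise real part of this series with $\zeta$ complex. The modal parameters $\zeta_1,\dots,\zeta_r$ and a change of basis parametrize these realizations submersively, so we may work with the $\zeta_\alpha$.

For $\xi$ near $\mathcal K$ and a unit vector $\beta\in\R^\ell$, put
\[
\varphi(\xi,\beta,\zeta)=\Big\langle e(\zeta),\sum_i\beta_i\tau_i(\xi)\Big\rangle .
\]
This function is analytic in $\zeta$. It is not identically zero in $\zeta$, since the modes have dense span. Hence at each zero of $\varphi$, some $\zeta$-derivative of $\varphi$, possibly of order zero, vanishes and has a nonzero $\zeta$-gradient. The set where $\varphi(\xi,\beta,\zeta_\alpha)=0$ for all $\alpha$ therefore lies in countably many manifolds of codimension $r$. As $(\xi,\beta)$ has at most $2d<r$ dimensions, the projection of this set on $(\zeta_1,\dots,\zeta_r)$ is null.

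So for almost all modal parameters the rank condition holds with $e_\alpha=e(\zeta_\alpha)$, and the claim applies to $\sum a_\alpha e(\zeta_\alpha)$. Finally, absorbing nonzero factors $a_\alpha$ into the vectors $c_\alpha$ is a submersion onto the modal parameters. This gives (ii).
\end{proof}

\subsection{Classification of the windows}

For $p=1$, the output error PLR algorithm of order $n$ has the stationarity condition
\begin{equation}\label{plr}
\mathbf E[\varepsilon(t)\psi(t)]=0,\qquad
\psi(t)=\big(-\widehat y(t-j),\,u(t-j)\big)_{1\le j\le n}.
\end{equation}

\begin{theorem}\label{main}
Let $w$ be a window of length $k$, and let the predictor have order $n$.
\begin{itemize}
\item[(a)] If $k>n$ and $w$ is not geometric, then for almost every plant every stationary point has $h=0$.
\item[(b)] If $w$ is geometric, then every plant in some nonempty open set has a minimal stationary point.
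\item[(c)] Let $p=1$ and $k\le n$. For every plant in some nonempty open set, the transfer functions of the minimal stationary points include a nonempty manifold of dimension $m(n-k)$. If $k=n$, then for every plant a minimal $\theta$ is stationary if and only if it satisfies \eqref{plr}.
\end{itemize}
\end{theorem}

\begin{proof}
We first remove the choice of basis. Let $\theta$ be minimal of order $n'$, and put $d=n'(m+p)$. The tangent map $Y\mapsto(YA-AY,YB,-CY)$ of the similarity action is injective, by controllability. Call \emph{slice} a small open piece $\Sigma$ of a $d$-dimensional affine space through $\theta$, transversal to its similarity orbit. The action maps the product of a neighbourhood of the identity with $\Sigma$ diffeomorphically onto a neighbourhood of $\theta$. Hence countably many slices meet all the minimal orbits. By Fubini's theorem, a null set invariant under similarity meets each slice in a null set.

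(a) By Lemma \ref{min}, a stationary point with $h\ne0$ yields a stationary point on one of the countably many slices of orders $1\le n'\le n$. On such a slice $\dim\cV=n'$. By Lemmas \ref{dim} and \ref{inv}, $\dim\cT_w\ge d$ everywhere and $\dim\cT_w>d$ almost everywhere. Lemma \ref{count} applies.

(b), (c) Let $\theta$ be minimal of order $n$. In case (b), $\cV$ is the space of free responses of $(\kappa A,C)$. In case (c), $\cV=\Pi_k$ by observability. Both spaces are invariant. By Lemma \ref{dim}, $\dim\cT_w$ has the constant value $\ell=d$ in case (b), and $\ell=n+mk$ in case (c). In particular $D_1$ has rank $d$. It vanishes along the orbit, so it maps the tangent space of a slice isomorphically onto $\cT_1$.

Let $h^0$ have entry $(1,1)$ equal to $z^{n-1}$ and all other entries zero. At a minimal realization of $h^0$, the space $\cO$ is spanned by monomials. Thus $\cV\subset\cO$ and $\cT_w\subset\cT_1$. On a slice through this point choose a smooth basis $\tau_1,\dots,\tau_\ell$ of $\cT_w$. At $g=h=h^0$, the derivative of the equations $\langle g-h,\tau_i\rangle=0$ is
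\[
\delta\xi\longmapsto-\big(\langle D_1\delta\xi,\tau_i\rangle\big)_{i\le\ell}.
\]
It is onto because $\tau_i\in\cT_1$. By the implicit function theorem, each $g$ near $h^0$ has a manifold of solutions of dimension $d-\ell$, on which $\xi\mapsto h$ is an immersion.

Finally let $p=1$ and $k=n$. Condition \eqref{plr} says that $g-h$ is orthogonal to
\[
\mathcal L=\Pi_n^{1\times m}+\mathrm{span}(zh,\dots,z^nh).
\]
Since $zh\in\cX^+$, we have $\mathcal L\subset\Pi_n\cX^+\subset\cT_w$. Modulo $\Pi_n^{1\times m}$, the series $z^jh$ equals $z^nCA^{n-j}X$, and these $n$ series are independent by minimality. Hence $\dim\mathcal L=n+mn=\dim\cT_w$, and $\mathcal L=\cT_w$.
\end{proof}

There are only countably many TBPTT windows. So for almost every plant, under the assumptions of Lemma \ref{rec}, \emph{no} TBPTT algorithm of length $k>n$ converges with positive probability to a stable predictor with nonzero transfer function. This holds for every initial condition, every nonincreasing step sequence with divergent sum, and every gain matrix with a nonsingular limit. Table \ref{t2} summarizes the case of one output.

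\begin{table}[h]\centering
\begin{tabular}{|l|l|l|}\hline
WINDOW & EQUATIONS & NONZERO STATIONARY MODELS\\\hline
$k<n$ & $n+mk$ & a continuum, for an open set of plants\\
$k=n$ & $n+mn$ & those of PLR, among models of order $n$\\
geometric & $n+mn$ & those of filtered PLR, among models of order $n$\\
all others & $>n+mn$ a.e. & none, for almost every plant\\\hline
\end{tabular}
\caption{One output: independent equations for the $n+mn$ unknowns of the transfer function}\label{t2}
\end{table}

\subsection{Equation error models and closed-loop data}

For ARMAX models, and for one-step prediction of a time series, the predictor is fed with $(u,y)$ in place of $u$. Write $B=[B_u\ B_y]$, where $u$ may be absent. Assume only that $(u,y)$ is stationary and centered, with absolutely summable covariances $\Gamma_j$ and a positive definite spectrum $\Phi$. Any feedback is allowed. Then $\varepsilon$ is the response of $N=[0\ I]-zh$ to $(u,y)$, and stationarity means that
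\begin{equation}\label{armax}
\int_{-\pi}^{\pi}\mathrm{tr}\big(N\Phi\,(z\tau)^*\big)\,d\omega=0\quad\text{for all }\tau\in\cT_w,\qquad z=e^{-i\omega}.
\end{equation}
For $p=1$, $k=n$ and minimal $\theta$, this is the condition of extended least squares, since $\cT_w=\mathcal L$.

Call the model \emph{stabilizable} if the pair $(A+B_yC,B_u)$ is stabilizable. Equivalently, $N$ has full row rank on $|z|\le1$, and hence a stable rational right inverse $N^+$. This is an open condition that depends only on $h$.

\begin{theorem}
Let $k>n$ and let $w$ be non-geometric. Draw the covariances at random in the above class, with the free entries of $\Gamma_0,\Gamma_1,\dots$ independent and having densities. With probability one, no stabilizable model with $h\ne0$ is stationary.
\end{theorem}

\begin{proof}
Lemmas \ref{min}--\ref{inv} do not depend on the data. The equations \eqref{armax} are linear in the covariances and smooth in $\theta$. The proof of property (i) in Lemma \ref{count} therefore applies, with the covariances in place of $g$, once we know that no $\tau\ne0$ satisfies \eqref{armax} for every finitely supported perturbation of the covariances.

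Such a $\tau$ would satisfy $K:=(z\tau)^*N+N^*z\tau=0$ on the circle. Put $Y=z\tau N^+$. Then $Y^*+Y=(N^+)^*KN^+=0$. As $Y$ contains only positive powers of $z$, it vanishes. Hence $0=(N^+)^*K=Y^*N+z\tau=z\tau$. We conclude as in Theorem \ref{main}(a).
\end{proof}

\section{Geometric windows and regressor filtering}

We return to the output error setting. Contracting the poles of the gradient filter by a factor $\kappa$ was proposed by Friedlander \cite{Fr}, and a similar damping has been used in machine learning \cite{In}. By Theorem \ref{main}, these are the only windows longer than $n$ that retain limit models.

From now on, dynamical statements concern the mean differential equation of \eqref{paa} with $F=I$:
\begin{equation}\label{ode}
\frac{d\theta}{ds}=f_w(\theta).
\end{equation}

\begin{theorem}\label{geo}
Let $w_j=\kappa^j$ with $0<\kappa\le1$, and put $a(z)=\det(I-zA)$.
\begin{itemize}
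\item[(a)] If $p=1$, a minimal $\theta$ is stationary if and only if it satisfies \eqref{plr} with $\psi$ filtered by $1/a(\kappa q^{-1})$. If moreover $m=1$ and $u$ is white, this means that $g-h$ vanishes, counting multiplicity, at the $2n$ points $\lambda_i$ and $\kappa\lambda_i$, where the $\lambda_i$ are the eigenvalues of $A$.
\item[(b)] For any $m$ and $p$, let $\theta^*$ be a minimal realization at which $V$ has a local minimum with a Hessian of rank $n(m+p)$. For $\kappa$ close to $1$ there is a stationary point $\theta_\kappa=\theta^*+O(1-\kappa)$. Every solution of \eqref{ode} starting near $\theta_\kappa$ converges exponentially to a realization similar to $\theta_\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Here $\cV=\Pi_n/a(\kappa z)$, so $\mathcal L/a(\kappa z)\subset\cV\cX^+\subset\cT_w$. The first and last spaces have the same dimension, so they are equal. For $m=1$ they equal $\Pi_{2n}/(a(z)a(\kappa z))$. For white input, the orthogonal complement of this space consists of the series with the stated zeros.

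(b) Take a slice $\Sigma$ through $\theta^*$. For $(\kappa,\xi)$ near $(1,\theta^*)$, the map $D_w(\xi)$ is injective on the tangent space of $\Sigma$. By Lemma \ref{dim}, it maps this space onto $\cT_w(\xi)$. Stationarity on $\Sigma$ thus reduces to $n(m+p)$ equations, which are smooth in $(\kappa,\xi)$ and read $\nabla(V|_\Sigma)=0$ at $\kappa=1$. The implicit function theorem gives $\theta_\kappa$.

By Lemma \ref{min}, the orbit of $\theta_\kappa$ is a manifold of equilibria of dimension $n^2$. The Jacobian of $f_w$ at $\theta_\kappa$ is close to $-\nabla^2V(\theta^*)$, so $n(m+p)$ of its eigenvalues have negative real part. We conclude with a standard result \cite{Au}: if a smooth vector field vanishes on a manifold of dimension $r$, and all but $r$ eigenvalues of its Jacobian at one of the manifold's points have negative real part, then solutions starting near that point converge exponentially to points of the manifold.
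\end{proof}

Part (a) describes how the bias changes between the two methods compared in \cite{VB}. At $\kappa=1$ we find the double interpolation conditions of PEM \cite{ML}. As $\kappa$ decreases, one copy of each point moves to $z=0$, where interpolation means matching the first $n$ impulse response coefficients. That limit is the known condition for PLR \cite{Re}.

\section{Drift of the parameters}

\subsection{Fully parametrized predictors}

The exact gradient flow conserves $\|B\|^2-\|C\|^2$ (Frobenius norms). This is an instance of the known link between symmetries and conservation laws in learning \cite{Ku}. A window modifies the law as follows.

\begin{lemma}\label{law}
Put $\overline w_j=w_0+\dots+w_{j-1}$. For every real $\beta$, along \eqref{ode},
\[
\frac12\frac{d}{ds}\big(\beta\|A\|^2+\|B\|^2-\|C\|^2\big)
=\Big\langle g-h,\ \sum_j(\beta\overline w_j+w_j-1)\,h_jz^j\Big\rangle .
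\]
\end{lemma}

\begin{proof}
Take $\delta\theta=(\beta A,B,-C)$ in \eqref{D} and \eqref{f}.
\end{proof}

All the coefficients on the right vanish exactly when $w_j=(1-\beta)^j$. In every case the right side depends only on the transfer function, so no change of basis can cancel it.

We first treat a truncation that covers the whole memory of the plant, a situation in which it would normally be thought harmless.

\begin{theorem}\label{fir}
Let $m=p=1$ and let $u$ be white. Let $g$ be a polynomial of degree less than $L$ with $g_1g_2\cdots g_n\ne0$, and let $w_0=\dots=w_{L-1}=1>w_L$. Then every solution of \eqref{ode} that remains in a compact subset of $\Theta$ has $h\to0$. If in addition $g$ has no zero in $|z|<1$, then no solution with $\|B(0)\|>\|C(0)\|$ remains in a compact subset of $\Theta$.
\end{theorem}

\begin{proof}
Normalize $u$ to unit variance, and put $\eta^2=\sum_{j\ge L}h_j^2$. Lemma \ref{law} with $\beta=0$ gives
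\[
\frac12\frac d{ds}\big(\|B\|^2-\|C\|^2\big)=\sum_{j\ge L}(1-w_j)h_j^2\ \ge\ (1-w_L)\,\eta^2 .
\]
Along a solution that remains in a compact set, $\eta^2$ is therefore integrable. The range of $D_w-D_1$ consists of multiples of $z^L$, so $|f_w+\nabla V|\le M\eta$ for a constant $M$. Hence
\[
\dot V\le-\tfrac12|\nabla V|^2+\tfrac12M^2\eta^2,
\]
and $|\nabla V|^2$ is integrable too. Both integrands are Lipschitz in $s$, so they tend to zero. Every limit point is thus a critical point of $V$ at which $h$ is a polynomial.

Suppose that $h\ne0$ at such a point, and let $n'-1<n$ be its degree. A minimal realization has order $n'$ and $\cT_1=\Pi_{2n'}$. Lemma \ref{min} gives $g_{n'}=h_{n'}=0$, a contradiction. So $h\to0$.

At a critical point with $h=0$, the equation $\partial V/\partial C=0$ reads $g(A)B=0$. If $g$ has no zero in the disc, this forces $B=0$. That is impossible when $\|B\|^2-\|C\|^2$ starts positive, since this quantity is nondecreasing.
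\end{proof}

For block TBPTT no assumption on the memory of the plant is needed. With $w_j=(1-j/k)_+$, $\beta=1/k$ and $j'=\min(j,k)$, one finds $\beta\overline w_j+w_j-1=-j'(j'-1)/(2k^2)$. Therefore, uniformly on compact subsets of $\Theta$,
\begin{equation}\label{chi}
k^2\frac d{ds}\Big(\frac{\|A\|^2}{k}+\|B\|^2-\|C\|^2\Big)=-\chi+O(1/k),
\qquad \chi=\langle g-h,\,z^2h''\rangle .
\end{equation}

\begin{theorem}\label{escape}
For any $m$ and $p$, almost every plant has the following property. For each compact set $\mathcal K\subset\Theta$ on which $h\ne0$, there is $k_0$ such that, for the block window of any length $k\ge k_0$, no solution of \eqref{ode} remains in $\mathcal K$.
\end{theorem}

\begin{proof}
At a minimal realization with simple nonzero eigenvalues, $z^2h''$ has triple poles, while the elements of $\cT_1$ have at most double poles. So Lemma \ref{count} applies to $\cT_1+\R z^2h''$ on every slice. Together with Lemma \ref{min}, it shows that for almost every plant, $\chi\ne0$ at every critical point of $V$ with $h\ne0$.

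Fix such a plant. Suppose that for arbitrarily large $k$ some solution remains in $\mathcal K$, and let $\Omega_k$ be its limit set, which is compact, connected and invariant. Along a subsequence, $\Omega_k$ converges in the Hausdorff metric to a connected compact set $\Omega$. Since $f_w\to-\nabla V$ uniformly on $\mathcal K$, the set $\Omega$ is invariant under the gradient flow.

Let $V_0$ be a regular value of $V$. For large $k$ we have $\dot V<0$ on $\mathcal K\cap\{V=V_0\}$, so the solution crosses this level at most once. Thus $\Omega_k$ lies in $\{V\le V_0\}$ or in $\{V\ge V_0\}$, and the same is true of $\Omega$. Regular values are dense by Sard's theorem, so $V$ is constant on $\Omega$. By invariance, $\Omega$ consists of critical points.

Hence $\chi$ has a constant strict sign on $\Omega$. For large $k$, the derivative in \eqref{chi} then has a constant strict sign on $\Omega_k$. This is impossible on a compact invariant set.
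\end{proof}

\subsection{Diagonal predictors: growth rate and bias}

For diagonal predictors the drift can be followed for all time. Let $m=p=1$, let $A=\mathrm{diag}(\lambda_i)$ be real, and adapt only the $\lambda_i$ and the entries $b_i,c_i$ of $B,C$. Put $\gamma_i=b_ic_i$ and $\xi=(\gamma,\lambda)$, so that $h=\sum_ih^{(i)}$ with $h^{(i)}=\gamma_i/(1-\lambda_iz)$. The mean equation is
\begin{equation}\label{diag}
\dot c_i=b_iP_i,\qquad \dot b_i=c_iQ_i,\qquad \dot\lambda_i=\gamma_iR_i ,
\end{equation}
where
\[
P_i=\Big\langle g-h,\frac1{1-\lambda_iz}\Big\rangle,\quad
Q_i=\big\langle g-h,W(\lambda_iz)\big\rangle,\quad
R_i=\Big\langle g-h,\frac{zW(\lambda_iz)}{1-\lambda_iz}\Big\rangle .
\]
Let $\xi^*$ be a local minimum of $V(\xi)$ with all $\gamma_i\neq0$ and with a positive definite Hessian $H$. Its poles are then distinct. Put $\chi_i=\langle g-h,z^2(h^{(i)})''\rangle$, and let $\chi_i^*$ be its value at $\xi^*$. By the triple pole argument above, for almost every plant all the $\chi_i^*$ are nonzero at every such minimum.

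\begin{theorem}\label{blow}
Assume that all $\chi_i^*\ne0$, and fix $M>0$. There are a neighbourhood $\mathcal U$ of $\xi^*$ and an integer $k_0$ with the following property. For the block window of length $k\ge k_0$, every solution of \eqref{diag} with $\xi(0)\in\mathcal U$ and $|b_i(0)|,|c_i(0)|\le M$ exists for all $s\ge0$, and:
\begin{itemize}
\item[(a)] If $\chi_i^*<0$, then $c_i\to0$ and $\lim_{s\to\infty}b_i^2/s=|\chi_i^*|k^{-2}+O(k^{-3})$. If $\chi_i^*>0$, the same holds with $b_i$ and $c_i$ exchanged.
\item[(b)] $\xi(s)$ converges to the unique solution $\xi_k$ near $\xi^*$ of
\[
R_i=0\ \text{ for all }i,\qquad P_i=0\ \text{ if }\chi_i^*<0,\qquad Q_i=0\ \text{ if }\chi_i^*>0 .
\]
\item[(c)] $\xi_k$ is within $O(k^{-2})$ of the filtered PLR model of Theorem \ref{geo} with $\kappa=1-1/k$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\rho_i=b_i^2+c_i^2$ and $S=\mathrm{diag}(\rho_1,\dots,\rho_n,1,\dots,1)$. We have $\dot\gamma_i=b_i^2P_i+c_i^2Q_i$ and $P_i=-\partial V/\partial\gamma_i$. Since $|1-w_j|\le j/k$, the functions $Q_i-P_i$ and $\gamma_iR_i+\partial V/\partial\lambda_i$ are $O(1/k)$ in $C^1$ near $\xi^*$. Thus
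\begin{equation}\label{xi}
\dot\xi=-S\big(\nabla V(\xi)+O(1/k)\big).
\end{equation}

\emph{The gains remain comparable.} Fix a closed ball $\mathcal B$ about $\xi^*$ on which $|\lambda_i|<1$, $\gamma_i\neq0$ and $\chi_i\ne0$. Formula \eqref{chi} holds for each mode separately:
\begin{equation}\label{mode}
k^2\frac d{ds}\big(\lambda_i^2/k+b_i^2-c_i^2\big)=-\chi_i(\xi)+O(1/k).
\end{equation}
Also $\rho_i^2=4\gamma_i^2+(b_i^2-c_i^2)^2$. So for large $k$, as long as $\xi$ stays in $\mathcal B$, the ratio $\rho_i/(1+s/k^2)$ lies between two positive constants that do not depend on $s$, on $k$ or on the solution. Lemma \ref{iss} of the Appendix then provides a function $U$ and a number $\delta>0$, which we take smaller than the least eigenvalue of $H$. Shrink $\mathcal B$ so that $\|\nabla^2V-H\|\le\delta/4$ on it.

\emph{The model remains near $\xi^*$.} With $x=\xi-\xi^*$, equation \eqref{xi} reads $\dot x=-S(Hx+e)$, where $|e|\le\delta|x|/4+O(1/k)$. Let $\mathcal U$ be an open sublevel set of $U$ whose closure lies inside $\mathcal B$. For large $k$ we have $|e|\le\delta|x|$ on its boundary, so $\xi$ cannot leave $\mathcal U$. The bound on the $\rho_i$ shows that the solution is global. By \eqref{mode}, $b_i^2-c_i^2$ tends to infinity with the sign of $-\chi_i^*$. As $b_ic_i$ is bounded, the smaller of $|b_i|$, $|c_i|$ tends to zero.

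\emph{Convergence.} Let $G_k(\xi)$ have as components $P_i$ or $Q_i$, chosen as in (b), followed by the $\gamma_iR_i$. The previous step shows that $\dot\xi=S(G_k(\xi)+o(1))$ as $s\to\infty$. Moreover $G_k=-\nabla V+O(1/k)$ in $C^1(\mathcal B)$. So for large $k$ we have $\|DG_k+H\|\le\delta/2$ on $\mathcal B$, and $G_k$ has exactly one zero there, $\xi_k=\xi^*+O(1/k)$. With $x=\xi-\xi_k$ we obtain $\dot x=-S(Hx+e)$, where $|e|\le\delta|x|/2+o(1)$. By Lemma \ref{iss}, for each $\epsilon>0$ and all large $s$, the function $U$ decreases exponentially whenever $|x|\ge\epsilon$. Hence $x\to0$. This proves (b), and (a) follows from \eqref{mode}.

(c) For $\kappa=1-1/k$ we have $|w_j-\kappa^j|\le j^2/k^2$. At the model of Theorem \ref{geo}(b), all the $P_i,Q_i,R_i$ of the geometric window vanish. Hence $G_k=O(k^{-2})$ there. The bound on $DG_k+H$ gives the claim.
\end{proof}

So in this setting the growth of the parameters selects $2n$ of the $3n$ stationarity equations. The prediction error variance converges to within $O(k^{-2})$ of its value at $\xi^*$, and gives no sign of the divergence.

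\section{Example}

Take $y(t)=u(t-1)+u(t-2)+v(t)$, with $u$ white of unit variance, a predictor of order $n=1$, and the sliding window of length $k$. Put $E_k=\sum_{j<k}\lambda^{2j}$. In \eqref{diag},
\[
P=1+\lambda-\frac{\gamma}{1-\lambda^2},\qquad
R=1-\frac{\gamma\lambda E_k}{1-\lambda^2},\qquad
Q=\begin{cases}1-\gamma,&k=1,\\ 1+\lambda-\gamma E_k,&k\ge2.\end{cases}
\]
The equations $P=R=0$ are equivalent to
\begin{equation}\label{ex}
\gamma=(1+\lambda)(1-\lambda^2),\qquad \lambda+\lambda^2+\dots+\lambda^{2k}=1 .
\end{equation}
For $k=1$ (PLR) they give $\lambda=(\sqrt5-1)/2$ and $\gamma=1$, so that $Q=0$ too. For $k=\infty$ (PEM) they give $\lambda=1/2$, and $Q=P$. For every $k$ in between, $Q-P=\gamma\lambda^{2k}/(1-\lambda^2)$ is nonzero on \eqref{ex}. There is then no stationary point with $h\neq0$.

The dynamics can be followed directly for $2\le k<\infty$. Consider the rectangle $0.3\le\lambda\le0.8$, $0.6\le\gamma\le2$. On its edges we have:
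\begin{itemize}
\item $Q>P>0$ at $\gamma=0.6$, and $P<Q<0$ at $\gamma=2$;
\item $R>0$ at $\lambda=0.3$, and $R<0$ at $\lambda=0.8$.
\end{itemize}
So the rectangle is invariant. In it, $\frac d{ds}(b^2-c^2)=2\gamma(Q-P)$ lies between two positive constants. Hence $|b|\to\infty$ and $c\to0$. Then $\dot P=-b^2P/(1-\lambda^2)+O(1)$ gives $P\to0$, and
\[
\dot\lambda=\gamma\,(1-\lambda-\dots-\lambda^{2k})+o(1).
\]
Thus $(\lambda,\gamma)$ tends to the solution of \eqref{ex}. Table \ref{t3} gives the values.

\begin{table}[h]\centering
\begin{tabular}{|l|c|c|c|}\hline
LENGTH & $\lambda$ & $\gamma$ & $\frac d{ds}(b^2-c^2)$\\\hline
$k=1$ (PLR) & 0.618 & 1.000 & 0\\
$k=2$ & 0.519 & 1.110 & 0.244\\
$k=3$ & 0.504 & 1.122 & 0.055\\
$k=\infty$ (PEM) & 0.500 & 1.125 & 0\\\hline
\end{tabular}
\caption{Solution of \eqref{ex}, and drift of the parameters at that model}\label{t3}
\end{table}

\section{Conclusion}

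We have determined which windowed gradients have limit models under undermodelling, for fully parametrized linear predictors with one output. Windows shorter than the model order underdetermine the model. A window of length equal to the order gives PLR. Among longer windows only the geometric ones keep a nonzero stationary model for a non-negligible set of plants, and this last statement holds for any number of outputs. Within this family, the only way to approach PEM while keeping a limit model is therefore to filter the regressor. The obstruction comes from the redundancy of the parametrization, and the counting argument does not apply to canonical forms.

Several points remain open. The drift results concern the mean differential equation. The limit of the transfer function has been obtained only for real diagonal predictors. We have not treated nonlinear networks, nor windows of length at most $n$ with several outputs.

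\appendix
\section*{Appendix}

The proof of Theorem \ref{blow} needs a Lyapunov function that tolerates an arbitrarily large ratio between two groups of gains.

\begin{lemma}\label{iss}
Let $H$ be a symmetric positive definite $2n\times2n$ matrix, and let $K\ge1$. There are $\delta,\vartheta>0$ and a positive definite function $U$, the maximum of two quadratic forms, with the following property. Suppose that $\dot x=-S(Hx+e)$, where $S=\mathrm{diag}(S_1,I_n)$ and $S_1$ is diagonal, with entries at least $1/K$ and with ratios of entries at most $K$. Then the right derivative of $U(x)$ is at most $-\vartheta U(x)$ whenever $|e|\le\delta|x|$.
\end{lemma}

\begin{proof}
Write $x=(x_1,x_2)$, $e=(e_1,e_2)$, $Hx=(r_1,r_2)$ and $\widetilde H=H_{22}-H_{21}H_{11}^{-1}H_{12}$. Put $U_1=x^THx$ and $U_2=x_2^T\widetilde Hx_2$. Then
\[
U_1=r_1^TH_{11}^{-1}r_1+U_2,\qquad r_2=\widetilde Hx_2+H_{21}H_{11}^{-1}r_1 .
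\]
Let $U=\max\{U_1,(1+\eta)U_2\}$ with $0<\eta<1$. It suffices to bound the derivative of each form where it attains the maximum.

If $U_1\le(1+\eta)U_2$, then $|r_1|=O(\sqrt\eta\,|x_2|)$ and $|x|=O(|x_2|)$. For small $\eta$ and $\delta$,
\[
\dot U_2=-2(\widetilde Hx_2)^T(r_2+e_2)\le-|\widetilde Hx_2|^2 .
\]
Fix such an $\eta$.

If $U_1\ge(1+\eta)U_2$, then $r_1^TH_{11}^{-1}r_1\ge\eta U_1/(1+\eta)$, so $|x|=O(|r_1|)$. Decrease $\delta$ so that $|e|\le|r_1|/(2K)$. Then $r_1^TS_1(r_1+e_1)\ge|r_1|^2/(2K)$, while $r_2^T(r_2+e_2)\ge-|e_2|^2/4$. Hence
\[
\dot U_1=-2r_1^TS_1(r_1+e_1)-2r_2^T(r_2+e_2)\le-\frac{|r_1|^2}{2K}.
\]
In both cases the bound is at most a fixed negative multiple of $|x|^2$, and hence of $U$.
\end{proof}

\end{document}
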